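\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hi}{{\mathcal H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{Gr}

\title{A short convergence proof for second order dynamical systems
with penalty terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Let $A$ be a maximally monotone operator and $D,B$ cocoercive operators on a
Hilbert space. Bo\c{t}, Csetnek and L\'aszl\'o gave conditions under which the
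trajectories of
\[
\ddot x(t)+\gamma(t)\dot x(t)+x(t)
=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big)
\]
converge weakly in the ergodic sense to a zero of $A+D+N_{\zer B}$, and
strongly if $A$ is strongly monotone. We give a short proof of their theorem.
Along any smooth curve, the derivative of an explicit nonnegative energy is at
most $\|\ddot x+\gamma\dot x+x-z\|^2-\|x-z\|^2$. This reduces the second order
problem to an estimate for a single forward-backward step, and all the
conclusions follow from one integrated inequality. The proof also doubles the
admissible bound on $\lambda\beta$, and the new constant is optimal.

\section{Introduction and preliminaries}\label{sec1}

Our model is the bilevel problem
\begin{equation}\label{bilevel}
\inf_{x\in\argmin\psi}\{f(x)+g(x)\}
\end{equation}
on a real Hilbert space $\Hi$. Here $f:\Hi\to\R\cup\{+\infty\}$ is proper,
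convex and lower semicontinuous, $g,\psi:\Hi\to\R$ are convex with Lipschitz
continuous gradients, and $\psi$ attains its minimum. A sufficient condition
for optimality is $0\in\partial f(x)+\nabla g(x)+N_{\zer\nabla\psi}(x)$. The two
gradients are cocoercive by the Baillon--Haddad Theorem
\cite[Corollary 18.16]{BC}, so this condition is an instance of
\begin{equation}\label{incl}
0\in Ax+Dx+N_C(x),\qquad C=\zer B.
\end{equation}
Throughout, $A:\Hi\rightrightarrows\Hi$ is maximally monotone, and
$D,B:\Hi\to\Hi$ are cocoercive with constants $1/L_D$ and $1/L_B$, where
$L_D,L_B>0$.

Bo\c{t}, Csetnek and L\'aszl\'o \cite{BCL} approached \eqref{incl} through the
system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\ddot x(t)+\gamma(t)\dot x(t)+x(t)
=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big),\\[2pt]
x(0)=u_0,\quad \dot x(0)=v_0,
\end{array}\right.
\end{equation}
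with damping $\gamma$, step size $\lambda$ and penalty parameter $\beta$. Their
main result \cite[Theorem 12]{BCL} gives integral estimates for the trajectory,
weak convergence of its weighted averages to a solution of \eqref{incl}, and
strong convergence of the trajectory when $A$ is strongly monotone.

This line of research started with the penalty dynamics of Attouch and
Czarnecki \cite{AC}. Forward-backward penalty algorithms were then studied in
\cite{ACP,BCdisc}, and the first order counterpart of \eqref{sys} in
\cite{BCfirst}. A recent inertial algorithm for \eqref{incl} can be found in
\cite{QSP}. Second order systems governed by cocoercive operators, without a
penalty term, are treated in \cite{AM,BCsecond}.

The only proof of \cite[Theorem 12]{BCL} that we know of is the original one.
It carries the velocity and the acceleration through four technical lemmas.
Three of them produce an energy with a suitably tuned coefficient, and a
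Gronwall argument shows that this energy is bounded below. The remaining lemma
gives ergodic convergence, and a variant of it gives strong convergence.

We keep the dynamics and the operators apart. Lemma \ref{curve} concerns an
arbitrary curve and involves no operator. It bounds the derivative of a
nonnegative energy by the increment of the squared distance to a point $z$ when
$x$ is replaced by the left-hand side of \eqref{sys}. Lemma \ref{step} involves
no time variable, and bounds the same increment for the right-hand side of
\eqref{sys}. The sum of the two inequalities yields every part of the theorem.
Both lemmas are proved in full, and Remark \ref{credit} describes what they owe
to earlier work. In addition, the assumptions $\lambda(t)\to0$ and
$\limsup_{t\to+\infty}\lambda(t)\beta(t)<1/L_B$ of \cite{BCL} are weakened to
$\limsup_{t\to+\infty}(L_D\lambda(t)+L_B\lambda(t)\beta(t))<2$.

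We end the section with notation and two textbook facts. The graph, range and
set of zeros of $M:\Hi\rightrightarrows\Hi$ are written $\gr M$, $\ran M$ and
$\zer M$. For $\eta\ge0$, we call $M$ \emph{$\eta$-monotone} if
$\ip{u-v}{x-y}\ge\eta\|x-y\|^2$ for all $(x,u),(y,v)\in\gr M$. This is
monotonicity for $\eta=0$ and strong monotonicity for $\eta>0$. A monotone
operator is \emph{maximally monotone} if no monotone operator has a strictly
larger graph. A map $F:\Hi\to\Hi$ is \emph{$1/L$-cocoercive} if
$\|Fx-Fy\|^2\le L\ip{Fx-Fy}{x-y}$ for all $x,y$. If $M$ is maximally monotone,
then:
\begin{itemize}
\item[(F1)] the resolvent $J_M=(\mathrm{Id}+M)^{-1}$ is a nonexpansive map from
$\Hi$ to $\Hi$ \cite[Corollary 23.10]{BC};
\item[(F2)] $M+F$ is maximally monotone for every cocoercive $F:\Hi\to\Hi$
\cite[Example 20.28 and Corollary 24.4]{BC}.
\end{itemize}

Let $\sigma_C(p)=\sup_{u\in C}\ip{u}{p}$. The normal cone $N_C(z)$ is empty for
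$z\notin C$, and for $z\in C$ it consists of all $p$ with
$\ip{z}{p}=\sigma_C(p)$. The Fitzpatrick function \cite{Fitz} of $B$ is
\[
\varphi_B(u,p)=\sup_{x\in\Hi}\{\ip{u}{Bx}+\ip{x}{p}-\ip{x}{Bx}\},
\]
and for $p\in\ran N_C$ we abbreviate
\[
\Delta(p)=\sup_{u\in C}\varphi_B(u,p)-\sigma_C(p).
\]
Taking $u=z$ in this supremum gives
\begin{equation}\label{gap}
\ip{p}{x-z}\le\ip{Bx}{x-z}+\Delta(p)
\qquad\text{for all }x\in\Hi,\ z\in C,\ p\in N_C(z).
\end{equation}
The choice $x=z$ shows that $\Delta(p)\in[0,+\infty]$.

\section{Existence and uniqueness of the trajectory}\label{sec2}

As in \cite{BCL}, a \emph{strong global solution} of \eqref{sys} is a map
$x:[0,+\infty)\to\Hi$ such that $x$ and $\dot x$ are locally absolutely
continuous, the initial conditions hold, and the equation holds almost
everywhere. We assume
\begin{itemize}
\item[$(H1)$] $\gamma,\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous.
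\end{itemize}
Well-posedness is \cite[Theorem 2]{BCL}. We include a proof for completeness.

\begin{proposition}\label{exist}
Under $(H1)$, system \eqref{sys} has exactly one strong global solution for
each $u_0,v_0\in\Hi$, and this solution is of class $C^2$.
\end{proposition}

\begin{proof}
Let $\mu,\nu>0$ and $j=J_{\mu A}u$. Since $(u-j)/\mu\in Aj$, we have
$j=J_{\nu A}(j+\frac{\nu}{\mu}(u-j))$, so (F1) gives
$\|J_{\nu A}u'-j\|\le\|u'-u\|+|1-\nu/\mu|\,\|u-j\|$ for all $u'$. Hence the
right-hand side of \eqref{sys} is jointly continuous in $(t,x)$. It is also
Lipschitz in $x$, with constant $1+L_D\lambda(t)+L_B\lambda(t)\beta(t)$. The
first order system for $(x,\dot x)$ therefore has a continuous vector field that
is Lipschitz in the state, uniformly on bounded time intervals. By the
Cauchy--Lipschitz Theorem, its integral form has a unique continuous solution on
$[0,+\infty)$, and this solution is $C^1$.
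\end{proof}

\section{Two preparatory lemmas}\label{sec3}

The first lemma contains the only computation with the energy that we need.

\begin{lemma}\label{curve}
Let $\gamma:[0,+\infty)\to[\sqrt2,+\infty)$ be locally absolutely continuous and
nonincreasing, let $x:[0,+\infty)\to\Hi$ be any $C^2$ curve, and let $z\in\Hi$.
Put
\[
y=\ddot x+\gamma\dot x,\qquad
E=\gamma\big(\|x-z\|^2+\|\dot x\|^2\big)+2\ip{x-z}{\dot x}.
\]
Then $E$ is locally absolutely continuous, $E\ge(\sqrt2-1)\|x-z\|^2$, and almost
everywhere
\begin{equation}\label{curve-ineq}
\dot E+\|\ddot x\|^2\le\|x+y-z\|^2-\|x-z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The regularity is clear, and the lower bound follows from
$2|\ip{x-z}{\dot x}|\le\|x-z\|^2+\|\dot x\|^2$. Using $\dot\gamma\le0$ and
$2\le\gamma^2$, we get almost everywhere
\begin{align*}
\dot E
&=\dot\gamma\big(\|x-z\|^2+\|\dot x\|^2\big)+2\ip{x-z}{y}
 +2\gamma\ip{\dot x}{\ddot x}+2\|\dot x\|^2\\
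&\le 2\ip{x-z}{y}+\|y\|^2-\|\ddot x\|^2,
\end{align*}
which is \eqref{curve-ineq}.
\end{proof}

In the second lemma, $\lambda$ and $\beta$ are numbers and $x$ is a point.

\begin{lemma}\label{step}
Let $A$ be $\eta$-monotone with $\eta\ge0$, and let $\lambda,\beta>0$ and
$\delta\in(0,1)$ satisfy
\begin{equation}\label{delta}
L_D\lambda+L_B\lambda\beta+\delta\le2(1-\delta)^2 .
\end{equation}
Let $w=v+Dz+p$ with $v\in Az$ and $p\in N_C(z)$. For $x\in\Hi$ put
$y=J_{\lambda A}(x-\lambda Dx-\lambda\beta Bx)-x$. Then
\begin{equation}\label{step-ineq}
\|x+y-z\|^2-\|x-z\|^2+W+2\lambda\ip{w}{x-z}\le r,
\end{equation}
where
\begin{align*}
W&=\delta\|y\|^2+\delta\lambda\beta\ip{Bx}{x-z}+2\eta\lambda\|x+y-z\|^2,\\
r&=\delta\lambda\beta\,\Delta\Big(\frac{2p}{\delta\beta}\Big)
   +\frac{2\lambda^2}{\delta}\|w-p\|^2 .
\end{align*}
Each of the three terms of $W$ is nonnegative.
\end{lemma}

\begin{proof}
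Since $z\in C$, we have $Bz=0$. Hence $\ip{Bx}{x-z}\ge0$, which proves the last
claim. Set $e=x-z$ and
\begin{align*}
\xi&=\lambda(Dx+\beta Bx+v)=\lambda(Dx-Dz)+\lambda\beta Bx+\lambda(w-p),\\
q&=\lambda\ip{Dx-Dz}{e}+\lambda\beta\ip{Bx}{e}.
\end{align*}
We have $-y-\lambda Dx-\lambda\beta Bx\in\lambda A(x+y)$ and
$\lambda v\in\lambda Az$, so $\ip{y+\xi}{e+y}\le-\eta\lambda\|e+y\|^2$. Together
with the identity $\|e+y\|^2-\|e\|^2=2\ip{y}{e+y}-\|y\|^2$, this gives
\begin{align}
\|e+y\|^2-\|e\|^2+\delta\|y\|^2+2\eta\lambda\|e+y\|^2
&\le-2\ip{\xi}{e}-2\ip{\xi}{y}-(1-\delta)\|y\|^2\notag\\
&\le-2\ip{\xi}{e}+\frac{\|\xi\|^2}{1-\delta}.\label{mono}
\end{align}
Apply the Cauchy--Schwarz inequality
$\|\sum a_i\|^2\le(\sum c_i)(\sum\|a_i\|^2/c_i)$ to the three summands of $\xi$,
with weights $c_i=L_D\lambda,\ L_B\lambda\beta,\ \delta$. By \eqref{delta} and
cocoercivity,
\begin{align*}
\frac{\|\xi\|^2}{1-\delta}
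&\le2(1-\delta)\Big(\frac{\lambda}{L_D}\|Dx-Dz\|^2
 +\frac{\lambda\beta}{L_B}\|Bx\|^2+\frac{\lambda^2}{\delta}\|w-p\|^2\Big)\\
&\le2(1-\delta)q+\frac{2\lambda^2}{\delta}\|w-p\|^2 .
\end{align*}
Since $\ip{\xi}{e}=q+\lambda\ip{w-p}{e}$ and $q\ge\lambda\beta\ip{Bx}{e}$, the
right-hand side of \eqref{mono} is at most
\[
-2\delta\lambda\beta\ip{Bx}{e}+2\lambda\ip{p}{e}-2\lambda\ip{w}{e}
+\frac{2\lambda^2}{\delta}\|w-p\|^2 .
\]
Finally, \eqref{gap} for the vector $2p/(\delta\beta)\in N_C(z)$, multiplied by
$\delta\lambda\beta$, reads
\[
2\lambda\ip{p}{e}\le\delta\lambda\beta\ip{Bx}{e}
+\delta\lambda\beta\,\Delta\Big(\frac{2p}{\delta\beta}\Big).
\]
Inserting this bound gives \eqref{step-ineq}.
\end{proof}

\begin{remark}\label{credit}
With $h=\frac12\|x-z\|^2$, energies of the form
$\dot h+\gamma h+c\gamma\|\dot x\|^2$ appear in the work of Attouch and
Maing\'e \cite[proof of Theorem 2.1]{AM}. The proof in \cite{BCL} uses one with
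a constant $c>\frac12$ depending on $L_B$, and needs the strict inequality to
obtain $\dot x\in L^2$. Our $E/2$ is the endpoint $c=\frac12$, at which the bound
on the derivative becomes the increment in \eqref{curve-ineq}. The term
$\|\dot x\|^2$ is then lost, but we will recover it from
$\gamma\dot x=y-\ddot x$.

Apart from the constants and the term with $\eta$, inequality \eqref{step-ineq}
is the discrete estimate of Bo\c{t} and Csetnek \cite[Lemma 14]{BCdisc}, which
builds on \cite{ACP}. The use of \eqref{gap} with a rescaled normal vector is
taken from there. Their derivation is a chain of three lemmas, which is repeated
for \eqref{sys} in \cite[Lemmas 6, 7 and 9]{BCL}. We shorten it by treating the
three summands of $\xi$ at once, as in the usual proof that a sum of cocoercive
operators is cocoercive.
\end{remark}

\section{Main result: convergence of the trajectories}\label{sec4}

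Write $S=\zer(A+D+N_C)$. The remaining hypotheses are:
\begin{itemize}
\item[$(H2)$] $A+N_C$ is maximally monotone and $S\neq\emptyset$;
\item[$(H3')$] $\lambda\in L^2([0,+\infty))\setminus L^1([0,+\infty))$ and
$\limsup_{t\to+\infty}\big(L_D\lambda(t)+L_B\lambda(t)\beta(t)\big)<2$;
\item[$(H_{fitz})$]
$\int_0^{+\infty}\lambda(t)\beta(t)\,\Delta\big(p/\beta(t)\big)\,dt<+\infty$
for every $p\in\ran N_C$.
\end{itemize}

\begin{remark}
Hypotheses $(H1)$, $(H2)$ and $(H_{fitz})$ are those of \cite{BCL}. The last one
comes from \cite{BCdisc,BCfirst} and extends a condition of \cite{AC}. In place
of $(H3')$, it is assumed in \cite{BCL} that $\lambda\in L^2\setminus L^1$,
$\lambda(t)\to0$ and $\limsup_{t\to+\infty}\lambda(t)\beta(t)<1/L_B$. The upper
limit in $(H3')$ is then less than $1$. Thus the next theorem contains
\cite[Theorem 12]{BCL} in full.
\end{remark}

\begin{theorem}\label{main}
Assume $(H1)$, $(H2)$, $(H3')$ and $(H_{fitz})$. Let $\gamma$ be locally
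absolutely continuous, with $\gamma\ge\sqrt2$ and $\dot\gamma\le0$ almost
everywhere. Let $x$ be the strong global solution of \eqref{sys}, and for $t>0$
put
\[
\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad
\tilde x(t)=\frac1{\Lambda(t)}\int_0^t\lambda(s)x(s)\,ds .
\]
Then, with all limits taken as $t\to+\infty$:
\begin{itemize}
\item[(i)] $\dot x,\ddot x\in L^2([0,+\infty),\Hi)$ and $\dot x(t)\to0$. For
every $z\in S$, the functions $\lambda\beta\ip{Bx}{x-z}$ and
$\lambda\beta\|Bx\|^2$ belong to $L^1([0,+\infty))$, the distance $\|x(t)-z\|$
converges, and $h=\frac12\|x-z\|^2$ satisfies $\dot h(t)\to0$.
\item[(ii)] $\tilde x(t)$ converges weakly to a point of $S$.
\item[(iii)] If $A$ is strongly monotone, then $S$ has exactly one point and
$x(t)$ converges strongly to it.
\end{itemize}
\end{theorem}

\begin{proof}
Let $A$ be $\eta$-monotone, with $\eta>0$ in case (iii) and $\eta=0$ otherwise.
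By $(H3')$, there are $\delta\in(0,1)$ and $t_0\ge0$ such that \eqref{delta}
holds for $\lambda(t),\beta(t)$ whenever $t\ge t_0$. Take any
$(z,w)\in\gr(A+D+N_C)$. Equation \eqref{sys} says exactly that, at each time,
the vectors $y$ of Lemmas \ref{curve} and \ref{step} coincide. Adding
\eqref{curve-ineq} and \eqref{step-ineq} and integrating, we obtain
\begin{equation}\label{key}
E(t)+\int_s^t\big(\|\ddot x\|^2+W\big)+2\int_s^t\lambda\ip{w}{x-z}
\le E(s)+\int_s^{+\infty}r
\qquad(t_0\le s\le t).
\end{equation}
The functions $E$, $W$ and $r$ are nonnegative. Moreover, $r$ is integrable,
because $\lambda\in L^2$ and $(H_{fitz})$ applies to $2p/\delta$.

(i) Let $z\in S$ and $w=0$. By \eqref{key} with $s=t_0$, the function $E$ is
bounded, hence so is $x$, and the continuous function $\|\ddot x\|^2+W$ is
integrable on $[0,+\infty)$. Letting first $t$ and then $s$ tend to $+\infty$ in
\eqref{key} gives $\limsup E\le\liminf E$, so $E$ converges.

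The integrability of $\|\ddot x\|^2+W$ gives $\ddot x,y\in L^2$ and
$\lambda\beta\ip{Bx}{x-z}\in L^1$. Hence $\dot x=(y-\ddot x)/\gamma\in L^2$, and
$\lambda\beta\|Bx\|^2\in L^1$ by cocoercivity. The function $\|\dot x\|^2$ and
its derivative $2\ip{\dot x}{\ddot x}$ are both integrable, so $\dot x(t)\to0$.
Since $x$ is bounded, also $\dot h=\ip{x-z}{\dot x}\to0$. Finally, $\gamma$
decreases to a positive limit, so
\[
\|x-z\|^2=\frac{E-2\dot h}{\gamma}-\|\dot x\|^2
\]
converges.

(ii) Since $S\ne\emptyset$, the proof of (i) shows that $x$, and therefore
$\tilde x$, is bounded. It suffices to prove that the weak sequential cluster
points of $\tilde x$ lie in $S$ and coincide. For each $(z,w)\in\gr(A+D+N_C)$,
inequality \eqref{key} with $s=t_0$ shows that
\[
\Lambda(t)\ip{w}{\tilde x(t)-z}=\int_0^t\lambda\ip{w}{x-z}
\]
is bounded above. As $\Lambda(t)\to+\infty$, every cluster point $\bar x$
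satisfies $\ip{w}{z-\bar x}\ge0$ for all such $(z,w)$. By $(H2)$ and (F2), the
operator $A+D+N_C$ is maximally monotone, so $(\bar x,0)$ lies in its graph.
That is, $\bar x\in S$.

Uniqueness is the classical argument of Opial and Passty \cite{Opial,Passty}.
If $z_1,z_2\in S$ are cluster points, then by (i)
\[
2\ip{x(t)}{z_1-z_2}=\|x(t)-z_2\|^2-\|x(t)-z_1\|^2+\|z_1\|^2-\|z_2\|^2
\]
converges. So does its weighted average $2\ip{\tilde x(t)}{z_1-z_2}$. Hence
$\ip{z_1}{z_1-z_2}=\ip{z_2}{z_1-z_2}$, which means that $z_1=z_2$.

(iii) Let $z\in S$ and $w=0$. We have
\[
\lambda\|x-z\|^2\le2\lambda\|x+y-z\|^2+2\lambda\|y\|^2 .
\]
The right-hand side is integrable, because $W\in L^1$, $\eta>0$, and $\lambda$
is bounded by $(H1)$ and $(H3')$. Since $\lambda\notin L^1$, the limit of
$\|x(t)-z\|$ found in (i) must be $0$. This holds for every $z\in S$, so $S$ is
a singleton.
\end{proof}

\begin{remark}
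The constant $2$ in $(H3')$ cannot be increased. To see this, we adapt the
planar example of \cite[Section 2.4]{AM}. Regard $\Hi=\mathbb C$ as a real
Hilbert space, fix $\omega>0$, and take
\[
A=D=0,\qquad Bu=(\omega^2-i\sqrt2\,\omega)u,\qquad \gamma=\sqrt2,\qquad
\lambda(t)=\frac1{\beta(t)}=\frac1{1+t}.
\]
Then $\ip{Bu}{u}=\omega^2|u|^2=|Bu|^2/(2+\omega^2)$. So we may take
$L_B=2+\omega^2$, and we have $S=C=\{0\}$ and $\Delta(p)=|p|^2/(4\omega^2)$. All
hypotheses of Theorem \ref{main} hold, except that the upper limit in $(H3')$
equals $2+\omega^2$. The equation becomes $\ddot x+\sqrt2\,\dot x+Bx=0$. Its
solution $x(t)=\exp(i\omega t)$ has constant speed $\omega$, so (i) fails.
\end{remark}

Finally, we return to the bilevel problem and recover
\cite[Corollary 14]{BCL}. We normalize $\min\psi=0$ and write
$\psi^*(p)=\sup_{x\in\Hi}\{\ip{x}{p}-\psi(x)\}$.

\begin{corollary}
Let $A=\partial f$, $D=\nabla g$ and $B=\nabla\psi$. Assume the hypotheses of
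Theorem \ref{main}, with $(H_{fitz})$ replaced by
\[
\int_0^{+\infty}\lambda(t)\beta(t)
\Big[\psi^*\Big(\frac p{\beta(t)}\Big)-\sigma_C\Big(\frac p{\beta(t)}\Big)\Big]dt
<+\infty\qquad\text{for every }p\in\ran N_C .
\]
Then statement (i) holds, and $\tilde x(t)$ converges weakly to a point of $S$
that solves \eqref{bilevel}. If $f$ is strongly convex, then $x(t)$ converges
strongly to the unique solution of \eqref{bilevel}.
\end{corollary}

\begin{proof}
For $u\in C=\argmin\psi$, convexity gives $\ip{u-x}{\nabla\psi(x)}\le-\psi(x)$
for all $x$. Hence $\varphi_B(u,\cdot)\le\psi^*$, so $(H_{fitz})$ holds and
Theorem \ref{main} applies. If $z\in S$, then $-p$ is a subgradient of $f+g$ at
$z$ for some $p\in N_C(z)$. Thus $(f+g)(u)-(f+g)(z)\ge-\ip{p}{u-z}\ge0$ for all
$u\in C$, and $z$ solves \eqref{bilevel}. If $f$ is strongly convex, then
$\partial f$ is strongly monotone and \eqref{bilevel} has at most one solution.
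\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} H. Attouch, M.-O. Czarnecki, \emph{Asymptotic behavior of coupled
dynamical systems with multiscale aspects}, Journal of Differential Equations
248(6), 1315--1344, 2010

\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, \emph{Coupling
forward-backward with penalty schemes and parallel splitting for constrained
variational inequalities}, SIAM Journal on Optimization 21(4), 1251--1274, 2011

\bibitem{AM} H. Attouch, P.-E. Maing\'e, \emph{Asymptotic behavior of
second-order dissipative evolution equations combining potential with
non-potential effects}, ESAIM: Control, Optimisation and Calculus of Variations
17(3), 836--857, 2011 (numbering as in arXiv:0905.0092)

\bibitem{BC} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, Springer, New York, 2011

\bibitem{BCdisc} R.I. Bo\c{t}, E.R. Csetnek, \emph{Forward-backward and Tseng's
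type penalty schemes for monotone inclusion problems}, Set-Valued and
Variational Analysis 22, 313--331, 2014 (numbering as in arXiv:1306.0352)

\bibitem{BCfirst} R.I. Bo\c{t}, E.R. Csetnek, \emph{Approaching the solving of
constrained variational inequalities via penalty term-based dynamical systems},
Journal of Mathematical Analysis and Applications 435, 1688--1700, 2016

\bibitem{BCsecond} R.I. Bo\c{t}, E.R. Csetnek, \emph{Second order
forward-backward dynamical systems for monotone inclusion problems}, SIAM
Journal on Control and Optimization 54(3), 1423--1443, 2016

\bibitem{BCL} R.I. Bo\c{t}, E.R. Csetnek, S.C. L\'aszl\'o, \emph{Second order
dynamical systems with penalty terms associated to monotone inclusions},
Analysis and Applications 16(5), 601--622, 2018 (numbering as in
arXiv:1701.05246, January 2017)

\bibitem{Fitz} S. Fitzpatrick, \emph{Representing monotone operators by convex
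functions}, Proceedings of the Centre for Mathematical Analysis 20, Australian
National University, Canberra, 59--65, 1988

\bibitem{Opial} Z. Opial, \emph{Weak convergence of the sequence of successive
approximations for nonexpansive mappings}, Bulletin of the American Mathematical
Society 73, 591--597, 1967

\bibitem{Passty} G.B. Passty, \emph{Ergodic convergence to a zero of the sum of
monotone operators in Hilbert space}, Journal of Mathematical Analysis and
Applications 72, 383--390, 1979

\bibitem{QSP} S. Qu, M. Staudigl, J. Peypouquet, \emph{Inertial forward-backward
algorithm with exterior penalization and Tikhonov regularization},
arXiv:2607.09495, 2026

\end{thebibliography}
\end{document}
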